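# A Sharp Low-Degree Barrier for Sparse Regression with Gaussian Design, Attained by Spike-and-Slab LASSO Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of the Spike-and-Slab LASSO describes its global mode, while its algorithms return what a local search can reach. We ask how much a better algorithm could gain. We assume independent standard normal predictors and $q$ nonzero coefficients at random positions, with $p^{\alpha}\le q\le p^{1-\alpha}$. Our lower bounds cover estimators that are polynomials of degree up to a small power of $p$ in the design and arbitrary functions of the response.

For coefficients of equal magnitude, we locate the threshold of this class at $n=2q\log(p/q)/\nu$ in every single-index model whose response explains a non-vanishing fraction $\nu$ of the variance of the index. Below the threshold, the mean squared error is asymptotically that of the zero vector. Above it, logarithmic degree gives vanishing relative error. Noiseless regression is included.

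For linear regression with noise variance $O(q)$ and a limiting distribution of magnitudes with finite second moment, we obtain an explicit lower bound on the error. Outside a countable set of sampling ratios, a fixed number of Spike-and-Slab LASSO thresholding sweeps comes arbitrarily close to this bound in probability. For a Laplace slab without noise, the critical sample size is about $0.34\,q\log(p/q)$.

*Keywords:* Compressed sensing; Low-degree polynomials; Phase transition; Spike-and-slab.

## 1 Introduction

Consider the linear model

$$Y=X\beta_0+\varepsilon,\qquad \varepsilon\sim N_n(0,\sigma^2I), \tag{1.1}$$

where $\beta_0\in\mathbb R^p$ has $q$ nonzero entries. Ročková and George (2018) proposed to estimate $\beta_0$ with the Spike-and-Slab LASSO (SSL), whose penalties run from the $\ell_1$ norm to the $\ell_0$ count. Their rates concern the global mode and the full posterior. Their computations are local, and Section B of their supplement shows that the error can vary several-fold with the starting point and the sequence of penalties. This raises the question of how much of the global mode's accuracy is within reach of computation.

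For a Gaussian design, the two can be far apart. Without noise, $\ell_0$ minimization recovers $\beta_0$ from $2q$ observations, whereas $\ell_1$ minimization needs about $2q\log(p/q)$ (Donoho and Tanner, 2009; Amelunxen et al., 2014). The same sample size is the threshold of approximate message passing for binary coefficients in the sparse, low-noise limit (Reeves, Xu and Zadik, 2019). It has therefore been suspected to be a computational barrier.

The evidence for this has been partial.

- Gamarnik and Zadik (2022) established an overlap gap, which obstructs local search, below a constant multiple of $q\log p$.
- Celentano, Montanari and Wu (2020) proved that message passing is optimal among first order methods with a bounded number of iterations, for proportional dimensions.
- Bandeira et al. (2022) come closest to our work. For binary coefficients, $\sigma^2=o(q)$ and $q=p^{a+o(1)}$, they found the low-degree threshold for *detecting* a signal. Its constant tends to 2 as $a\to0$, but it is below 2 for every $a>0$ and equals zero for $a\ge1/2$. Hardness of detection therefore cannot identify the threshold for estimation. Arpino and Venkataramanan (2023) also proceed through detection.

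Worst-case hardness results (Foster, Karloff and Thaler, 2015; Lin, Mirrokni and Woodruff, 2026) use specially constructed designs and do not apply here.

We bound the estimation error directly, in the low-degree framework of Schramm and Wein (2022). Sohn and Wein (2025) obtained sharp thresholds in that framework for several matrix and graph models. To our knowledge, no such threshold was known for sparse regression.

Our main result, Theorem 1, is a finite-sample lower bound valid for every single-index model. Theorem 2 deduces the sharp threshold for equal magnitudes, at every sparsity exponent in $(0,1)$. Theorem 3 returns to (1.1) with a general distribution of magnitudes. It gives the whole error curve and shows that SSL thresholding attains it.

Section 2 describes the setting, Section 3 states the results and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 The Model and the Estimators

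### 2.1 Randomly Placed Coefficients

The rows $x_1,\dots,x_n$ of $X$ are independent $N_p(0,I)$ vectors. Fix nonzero numbers $b=(b_1,\dots,b_q)$. The vector $\beta_0$ carries these values at $q$ distinct positions, chosen uniformly at random and independently of $X$, and is zero elsewhere. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $L=\log(p/q)$.

Put $u_i=x_i'\beta_0/\|b\|$. In a *single-index model*, the responses are independent given $(X,\beta_0)$, and $Y_i\sim Q(\cdot\mid u_i)$ for an arbitrary Markov kernel $Q$. The kernel enters our bounds only through

$$\nu=E\big[E(u_1\mid Y_1)^2\big].$$

In (1.1), where we allow $\sigma=0$, we have $\nu=\|b\|^2/(\|b\|^2+\sigma^2)$. For one-bit responses $Y_i=\operatorname{sign}(u_i)$, we have $\nu=2/\pi$. Logistic and probit regression are further examples.

**Definition 1.** An estimator $\hat\beta$ has *degree $D$* if each coordinate is a polynomial of total degree at most $D$ in the entries of $X$. Its coefficients may be arbitrary measurable functions of $Y$ and of independent randomization. They may also depend on $b$ and $Q$.

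This class contains all polynomials of degree $D$ in $(X,Y)$. Failure of polynomials of super-logarithmic degree is a standard form of evidence for computational hardness.

### 2.2 Spike-and-Slab LASSO Sweeps

The SSL prior for one coefficient is

$$\pi(t\mid\theta)=\theta\psi_1(t)+(1-\theta)\psi_0(t),\qquad \psi_i(t)=\tfrac{\lambda_i}{2}e^{-\lambda_i|t|}.$$

Let $H_w(z)$ be a maximizer over $t$ of $-(z-t)^2/(2w)+\log\pi(t\mid\theta)$. This univariate posterior mode is the thresholding rule behind coordinatewise SSL optimization.

We apply it to all coordinates simultaneously. We also re-estimate the variance from the residuals, in the spirit of Moran, Ročková and George (2019). For a small constant $\zeta>0$, take $\lambda_1=1$ and $\lambda_0=\theta^{-\zeta}$. Starting from $\beta^{(0)}=0$, iterate

$$v_i=\frac{\|Y-X\beta^{(i)}\|^2}{n}+\zeta q,\qquad 
\beta^{(i+1)}_j=H_{v_i/n}\Big(\beta^{(i)}_j+\frac{X_j'(Y-X\beta^{(i)})}{n}\Big), \tag{2.1}$$

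where $X_j$ is the $j$th column of $X$. A sweep costs two matrix-vector products and $p$ univariate problems. The term $\zeta q$ keeps the threshold away from zero.

## 3 Computational Considerations

### 3.1 A Finite-Sample Barrier

**Theorem 1.** *Consider any single-index model. Let $t\ge\max_l|b_l|$, and suppose that $T=\|b\|^2/t^2\ge1$ and $M=\lfloor p/q\rfloor\ge2$. Assume that, for some $\eta\in(0,1)$,*

$$n\nu\le 2(1-\eta)\,T\log M .$$

*Then every estimator of degree $D\ge1$ satisfies*

$$\frac{E\|\hat\beta-\beta_0\|^2}{\|b\|^2}\ \ge\ 1-\frac{C D^6\log^2(2nT)}{\eta^2}\Big(1+\frac nT\Big)\Big(M^{-\eta^2/64}+\frac{D^2}{T}\Big), \tag{3.1}$$

*where $C$ is an absolute constant.*

The proof separates two sources of information. Given $Y$, the signal shifts the mean of $X$. It also changes the covariance and the higher cumulants of the rows in the direction $\beta_0$.

If only the mean shift is kept, the posterior factorizes over suitable blocks of coordinates. It is diffuse below the stated sample size, and this is where the constant 2 comes from. We treat that posterior exactly, and move the remaining dependence on $\beta_0$ into a differential operator acting on the estimator. Resampling a few coefficients from the posterior changes this operator only by terms that lower the degree. An induction on the degree then shows that the remaining information cannot be used.

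### 3.2 Coefficients of Equal Magnitude

From now on $p\to\infty$ and, for a fixed $\alpha>0$,

$$p^{\alpha}\le q\le p^{1-\alpha}. \tag{3.2}$$

**Theorem 2.** *Assume (3.2) and $|b_1|=\dots=|b_q|=1$. Consider single-index models, possibly varying with $p$, such that $\liminf\nu>0$ and $n\nu/(2qL)\to\delta\in(0,\infty)$.*

*(a) If $\delta<1$, there is $c>0$ such that estimators of degree at most $p^c$ satisfy $E\|\hat\beta-\beta_0\|^2\ge(1-o(1))q$.*

*(b) If $\delta>1$, there is an estimator of degree $O(\log p)$ with $E\|\hat\beta-\beta_0\|^2=o(q)$.*

The threshold is $2(q+\sigma^2)\log(p/q)$ in linear regression with $\sigma^2=O(q)$, and $\pi q\log(p/q)$ with one-bit responses. When all $b_l=1$, the target is the vector of inclusion indicators, so the theorem concerns variable selection.

The estimator in (b) thresholds marginal correlations, a familiar method (Plan, Vershynin and Yudovina, 2017; Bandeira et al., 2022). Part (a) shows that no estimator of degree $p^c$ improves on its sample size.

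### 3.3 General Slabs

When the magnitudes differ, removing the large coefficients reduces the interference that hides the small ones. Consider (1.1), and assume

$$\frac1q\sum_{l=1}^q\delta_{|b_l|}\Rightarrow G,\quad \frac{\|b\|^2}{q}\to\int x^2\,dG<\infty,\quad \frac{\sigma^2}{q}\to s^2<\infty,\quad \frac{n}{2qL}\to\delta\in(0,\infty). \tag{3.3}$$

Define

$$m(t)=\int_{[0,t]}x^2\,dG(x),\qquad t^\star(\delta)=\max\{t\ge0:\ \delta t^2\le m(t)+s^2\},\qquad R(\delta)=m\big(t^\star(\delta)\big).$$

At the level $t^\star(\delta)$, a coefficient is masked by the noise together with all smaller coefficients. The function $R$ is nonincreasing, so its right limit $R(\delta+)$ equals $R(\delta)$ outside a countable set.

**Theorem 3.** *Assume (1.1), (3.2) and (3.3), and let $\gamma>0$.*

*(a) There is $c>0$, depending only on $(\alpha,G,s,\delta,\gamma)$, such that estimators of degree at most $p^c$ satisfy*

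$$\liminf\ q^{-1}E\|\hat\beta-\beta_0\|^2\ \ge\ R(\delta+)-\gamma .$$

*(b) There are $\zeta>0$ and an integer $I$, depending only on $(G,s,\delta,\gamma)$, such that the sweeps (2.1) with $\log(1/\theta)/L\to1$ satisfy*

$$P\Big(q^{-1}\|\beta^{(I)}-\beta_0\|^2\le R(\delta)+\gamma\Big)\to1 .$$

Recursions like the one behind (b) are known for stagewise matching pursuit (Donoho et al., 2012), successive decoding (Joseph and Barron, 2014) and message passing with sublinear sparsity (Takeuchi, 2025). The new point is (a): the level at which the recursion stops is a barrier for the entire low-degree class.

When $s=0$, the critical ratio is

$$\delta^\star=\sup_{t>0}\ m(t)/t^2\ \le\ 1 .$$

We have $R(\delta)=0$ for $\delta>\delta^\star$, and $R(\delta+)>0$ for $\delta<\delta^\star$. Equal magnitudes give $\delta^\star=1$. For values drawn from a Laplace slab, $G$ is exponential and

$$\delta^\star=\max_{t>0}\frac{2-e^{-t}(t^2+2t+2)}{t^2}\approx0.170 .$$

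The sweeps then reach arbitrarily small relative error above roughly $0.34\,q\log(p/q)$ observations. Below that size, low-degree estimators cannot.

## 4 Discussion

The barrier is not informational. Without noise, $\ell_0$ minimization is exact for every $\delta>0$ and all large $p$, while $R(\delta+)$ is positive for $\delta<\delta^\star$. Theorem 3 identifies how much of this advantage is available to low-degree computation, and shows that thresholding from the zero vector already collects it.

The results have the following limits.

- The lower bounds concern the mean squared error of the estimators in Definition 1. They are not statements about all polynomial-time algorithms. Lattice reduction, for example, beats them for discrete coefficients and essentially noiseless data (Zadik and Gamarnik, 2018).
- Our exponent $c$ is small, and it shrinks near the threshold.
- Theorem 2 is sharp within the polynomial class. In Theorem 3, the matching procedure is the iteration (2.1). We do not show that it is a low-degree polynomial, or that its output is an exact posterior mode.
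- The predictors are independent and Gaussian throughout.

## A Proofs of Section 3

We use two standard facts about a vector-valued polynomial $g$ of degree at most $D$ in a Gaussian vector with identity covariance:

$$\|\nabla^k g\|_{L^2}\le D^{k/2}\|g\|_{L^2},\qquad\quad \|g\|_{L^a}\le(a-1)^{D/2}\|g\|_{L^2}\quad(a\ge2). \tag{A.1}$$

The first follows from the Hermite expansion. The second is Gaussian hypercontractivity (Janson, 1997, Chapter 5), extended to vectors by Minkowski's inequality.

### A.1 Proofs of Section 3.1

Rescale so that $t=1$. Then $|b_l|\le1$ and $\|b\|^2=T$. We write $\beta$ for $\beta_0$.

The random positions can be generated in two steps. First choose $q$ disjoint blocks of $M$ coordinates uniformly at random. Then choose a position $J_l$ uniformly in the $l$th block, independently over $l$. We condition on the blocks and write

$$\beta=\sum_{l=1}^q\beta_{(l)},\qquad \beta_{(l)}=b_le_{J_l}.$$

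The pairs $(u_i,Y_i)$ are independent and identically distributed, and their law does not depend on the positions. Hence $Y$ is independent of $\beta$. Put $\mu_i=E(u_i\mid Y_i)$, and let $\Omega$ be the event that

$$\|\mu\|^2\le2(1-\eta/2)T\log M\qquad\text{and}\qquad \max_i E\big(e^{u_i^2/4}\mid Y_i\big)\le2nT .$$

We have $E\mu_i^2=\nu$, $E\mu_i^4\le3$ and $Ee^{u_i^2/4}=\sqrt2$. The inequalities of Chebyshev and Markov give

$$P(\Omega^c)\le\frac{3n}{(\eta T\log M)^2}+\frac1T. \tag{A.2}$$

In Lemmas A.1–A.4, we fix $Y$ in $\Omega$ and all expectations are conditional on it. Studying the design given the responses follows Bandeira et al. (2022) and Damian et al. (2024). Set

$$B=6\sqrt{\log(2nT)},\qquad K_\star=4TM^{-\eta^2/64}+3D^2,\qquad \Lambda=8D\sqrt{K_\star},\qquad \omega=2B\sqrt{D/T}.$$

Define numbers $\kappa_{i,d}$ by the expansion near zero

$$\log E(e^{zu_i}\mid Y_i)=\mu_iz+\frac{z^2}{2}+\sum_{d\ge2}\kappa_{i,d}z^d .$$

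Let $\partial_i$ be the gradient with respect to the $i$th row of an $n\times p$ matrix. For $v\in\mathbb R^p$ and a polynomial map $F$ on such matrices, put

$$\mathcal A_v=\sum_{i=1}^n\sum_{d\ge2}\kappa_{i,d}\,T^{-d/2}(v'\partial_i)^d,\qquad F_v=e^{\mathcal A_v}F .$$

These series terminate on polynomials. The operators have constant coefficients, so they commute with each other and with differentiation.

Finally, introduce the auxiliary matrix

$$Z=\mu\beta'/\sqrt T+W,$$

where $W$ has independent standard normal entries and is independent of $\beta$. Below, $L^2$ norms refer to the joint law of $(\beta,Z)$, and $F_\beta$ is evaluated at $Z$.

**Lemma A.1.** *We have $|\kappa_{i,d}|\le B^d$. For every polynomial $F$,*

$$E[F(X)\mid\beta]=E[F_\beta(Z)\mid\beta].$$

*Proof.* Put $N=2nT$ and $h=1/(5\log N)<1$. For complex $z$ with $|z|^2\le h/5$, we have $|zu_i|\le hu_i^2/4+1/5$. Jensen's inequality gives

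$$E(e^{|zu_i|}\mid Y_i)\le N^he^{1/5}=e^{2/5}<3/2 .$$

The moment generating function is thus within $1/2$ of one on this disc. Its logarithm is analytic there and bounded by one. By Cauchy's estimate, the $d$th coefficient of the logarithm is at most $(5\sqrt{\log N})^d$ in modulus. Subtracting $1/2$ when $d=2$ leaves it below $B^d$.

Let $v=\beta/\sqrt T$. Given $\beta$, the rows are independent, and $x_i$ is the sum of $u_iv$ and an independent standard normal vector in $v^\perp$. For small $\xi\in\mathbb R^p$, therefore,

$$E(e^{\xi'x_i}\mid\beta)=\exp\Big(\mu_i\,\xi'v+\frac{\|\xi\|^2}{2}\Big)\exp\Big(\sum_{d\ge2}\kappa_{i,d}(\xi'v)^d\Big).$$

The first factor is the moment generating function of the $i$th row of $Z$. The product over $i$ of the second factors is the symbol of $e^{\mathcal A_\beta}$. Comparing Taylor coefficients proves the identity for all monomials. ∎

Under the auxiliary model, the likelihood factorizes over blocks. Hence $J_1,\dots,J_q$ are independent given $Z$. Let $w_l(j)=P(J_l=j\mid Z)$, and define

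$$K=\sum_{l=1}^qb_l^2\|w_l\|^2,\qquad \bar K=\max(K,1).$$

**Lemma A.2.** *Suppose that, for each $\beta$, the tensor $U(\beta,Z)$ is a polynomial of degree at most $D$ in $Z$. Then, for $1\le r\le D$,*

$$E\big[\bar K^r\|U\|^2\big]\le e^2K_\star^r\,E\|U\|^2 .$$

*Proof.* We first bound $E\|w_l\|^2=E\,w_l(J_l)$, using the change of measure from the strong converse of channel coding. For $j$ in block $l$, let $\mathcal L_j$ be the likelihood ratio of that block under $J_l=j$ against pure noise. The true position satisfies

$$\log \mathcal L_{J_l}\sim N(a^2/2,\,a^2),\qquad a^2=b_l^2\|\mu\|^2/T\le2(1-\eta/2)\log M .$$

With $x=M^{1-\eta/4}$, the Gaussian tail bound gives $P(\mathcal L_{J_l}>x)\le M^{-\eta^2/64}$. Writing $E_0$ for expectation under pure noise,

$$E\big[w_l(J_l)\mathbb 1\{\mathcal L_{J_l}\le x\}\big]=\frac1M\sum_jE_0\big[\mathcal L_jw_l(j)\mathbb 1\{\mathcal L_j\le x\}\big]\le\frac xM=M^{-\eta/4}.$$

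Consequently, $EK\le2TM^{-\eta^2/64}$.

Given $\beta$, the summands of $K$ are independent and lie in $[0,1]$. By symmetry, their laws do not depend on $\beta$. Thus $E(e^K\mid\beta)\le e^{2EK}$, and $(K-2EK)_+$ is stochastically dominated by a standard exponential variable. For $1\le k\le D(D+1)$, it follows that

$$E(\bar K^k\mid\beta)^{1/k}\le1+2EK+k\le K_\star .$$

Apply Hölder's inequality given $\beta$, with exponents $D+1$ and $1+1/D$. By (A.1),

$$E(\bar K^r\|U\|^2\mid\beta)\le K_\star^r\,(1+2/D)^D\,E(\|U\|^2\mid\beta).$$

Averaging over $\beta$ completes the proof. ∎

The next two lemmas assume that

$$\omega\Lambda\le\frac14\qquad\text{and}\qquad16\sqrt n\,D\,\omega^2\Lambda\le\frac13. \tag{A.3}$$

The first of them is the main step. It says that contraction with $\beta$ costs a factor $\Lambda$ in place of $\|\beta\|=\sqrt T$, although $F_\beta$ itself depends on $\beta$. The posterior resampling in its proof is a device of the cavity method.

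**Lemma A.3.** *Assume (A.3). For $0\le r\le D$ and every polynomial map $F$ of degree at most $D$ with values in $(\mathbb R^p)^{\otimes r}$,*

$$\big\|\langle F_\beta,\beta^{\otimes r}\rangle\big\|_{L^2}\le\Lambda^r\,\|F_\beta\|_{L^2}. \tag{A.4}$$

*Proof.* We use strong induction on the degree of $F$, simultaneously for all $r$. The case $r=0$ is trivial, so let $r\ge1$. Note that (A.4) extends to tensors with additional, uncontracted indices, by summing its square over those indices.

*Step 1: Changing the parameter.* Let

$$\mathcal T=\{(a,g):\ a\ge0,\ g\ge1,\ a+g\ge2\}.$$

For $\Delta\in\mathbb R^p$, the binomial formula gives

$$\mathcal A_{\beta+\Delta}-\mathcal A_\beta=\sum_{(a,g)\in\mathcal T}\binom{a+g}{a}T^{-(a+g)/2}\sum_{i=1}^n\kappa_{i,a+g}(\beta'\partial_i)^a(\Delta'\partial_i)^g .$$

Let $\tau=((a_1,g_1),\dots,(a_k,g_k))$ be a finite, possibly empty, sequence in $\mathcal T$. Write $k_\tau=k$, $a_\tau=\sum_h a_h$ and $g_\tau=\sum_h g_h$. Define the tensor of order $r+g_\tau$

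$$U_\tau=\sum_{i_1,\dots,i_k}\ \prod_{h=1}^k\left[\binom{a_h+g_h}{a_h}\frac{\kappa_{i_h,a_h+g_h}}{T^{(a_h+g_h)/2}}\,(\beta'\partial_{i_h})^{a_h}\,\partial_{i_h}^{\otimes g_h}\right]F_\beta(Z).$$

Expanding $\exp(\mathcal A_{\beta+\Delta}-\mathcal A_\beta)$ yields the finite sum

$$F_{\beta+\Delta}(Z)=\sum_\tau\frac1{k_\tau!}\,U_\tau\big[\Delta^{\otimes g_\tau}\big], \tag{A.5}$$

where the brackets denote contraction of the $g_\tau$ derivative indices. We claim that

$$\|U_\tau\|_{L^2}\le n^{k_\tau/2}(\omega\Lambda)^{a_\tau}\omega^{g_\tau}\|F_\beta\|_{L^2}. \tag{A.6}$$

For the empty sequence, this is an equality. If $a_\tau+g_\tau$ exceeds the degree of $F$, then $U_\tau=0$. These two cases cover polynomials of degree at most one, and so start the induction.

Otherwise put $d=a_\tau+g_\tau$, so that $2\le d\le D$. Let $V$ be the tensor $\nabla^dF_\beta$ with $a_\tau$ of its derivative column indices contracted against $\beta$. The scalar coefficients in $U_\tau$ have product at most $(2B/\sqrt T)^d$ in modulus. Distinct tuples $(i_1,\dots,i_k)$ select distinct tuples of row indices of $V$. The Cauchy–Schwarz inequality therefore gives

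$$\|U_\tau\|\le n^{k_\tau/2}(2B/\sqrt T)^d\,\|V\| .$$

Now $\nabla^dF_\beta=(\nabla^dF)_\beta$, and $\nabla^dF$ has lower degree than $F$. By the induction hypothesis, and by (A.1) applied given $\beta$,

$$\|V\|_{L^2}\le\Lambda^{a_\tau}D^{d/2}\|F_\beta\|_{L^2}.$$

This proves (A.6).

*Step 2: Resampling.* Let $S$ be the square of the left side of (A.4). Then

$$S=\sum_{\mathbf l\in\{1,\dots,q\}^{2r}}E\big\langle F_\beta\otimes F_\beta,\ \beta_{(l_1)}\otimes\dots\otimes\beta_{(l_{2r})}\big\rangle .$$

Draw $\tilde\beta$ from the posterior given $Z$, conditionally independently of $\beta$. Put

$$\Delta_{\mathbf l}=\sum_{l\in\{l_1,\dots,l_{2r}\}}\big(\tilde\beta_{(l)}-\beta_{(l)}\big),$$

where each distinct label is counted once. Since the posterior is a product over blocks, $(\beta+\Delta_{\mathbf l},Z)$ has the same law as $(\beta,Z)$. Hence

$$S=\sum_{\mathbf l}E\big\langle F_{\beta+\Delta_{\mathbf l}}\otimes F_{\beta+\Delta_{\mathbf l}},\ \tilde\beta_{(l_1)}\otimes\dots\otimes\tilde\beta_{(l_{2r})}\big\rangle .$$

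Insert (A.5) in both factors. The tensors $U_\tau$ depend on neither $\mathbf l$ nor $\tilde\beta$, so

$$S\le\sum_{\tau,\tau'}\frac{E\big[\|U_\tau\|\,\|U_{\tau'}\|\,\|\Psi_{g_\tau+g_{\tau'}}\|\big]}{k_\tau!\,k_{\tau'}!}, \tag{A.7}$$

where

$$\Psi_g=\sum_{\mathbf l}E\big[\tilde\beta_{(l_1)}\otimes\dots\otimes\tilde\beta_{(l_{2r})}\otimes\Delta_{\mathbf l}^{\otimes g}\ \big|\ \beta,Z\big].$$

*Step 3: Bounding $\Psi_g$.* We show that

$$\|\Psi_g\|\le(2r)^{2r}(4r)^g\bar K^r. \tag{A.8}$$

Split the sum over $\mathbf l$ according to which of its entries are equal. There are at most $(2r)^{2r}$ patterns. Fix one with $N\le2r$ classes, so that $\mathbf l$ is described by distinct labels $j_1,\dots,j_N$.

Expand $\Delta_{\mathbf l}^{\otimes g}$ into $(2N)^g\le(4r)^g$ terms, and fix one of them. Up to a sign and a permutation of factors, neither of which depends on the labels, the tensor inside the expectation is

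$$\bigotimes_{h=1}^N\Big(\tilde\beta_{(j_h)}^{\otimes m_h}\otimes\beta_{(j_h)}^{\otimes m_h'}\Big),\qquad m_h\ge1,\quad m_h'\ge0 .$$

Its conditional expectation factorizes over $h$, because the labels are distinct. We have $\|\beta_{(l)}\|\le1$ and, for $m\ge1$,

$$\big\|E\big(\tilde\beta_{(l)}^{\otimes m}\mid Z\big)\big\|^2=\Big\|b_l^m\sum_jw_l(j)e_j^{\otimes m}\Big\|^2\le b_l^2\|w_l\|^2 .$$

Different label tuples give tensors with disjoint supports, because the blocks are disjoint. The sum over labels therefore has squared norm at most $K^N\le\bar K^{2r}$. This proves (A.8).

*Step 4: Closing the induction.* Combine (A.7) and (A.8), and use Minkowski's inequality and $r\le D$:

$$\sqrt S\le(2D)^r\sum_\tau\frac{(4D)^{g_\tau}}{k_\tau!}\,\big\|\bar K^{r/2}U_\tau\big\|_{L^2}.$$

By Lemma A.2 and (A.6),

$$\sqrt S\le e^{1+\xi}\big(2D\sqrt{K_\star}\big)^r\|F_\beta\|_{L^2},\qquad \xi=\sqrt n\sum_{(a,g)\in\mathcal T}(\omega\Lambda)^a(4D\omega)^g .$$

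There are $d$ pairs in $\mathcal T$ with $a+g=d$, and $4D\le\Lambda$. Thus (A.3) gives

$$\xi\le4\sqrt n\,D\omega\sum_{d\ge2}d(\omega\Lambda)^{d-1}\le16\sqrt n\,D\omega^2\Lambda\le\frac13 .$$

Since $e^{4/3}<4$ and $r\ge1$, we obtain (A.4). ∎

**Lemma A.4.** *Assume (A.3). Every vector-valued polynomial $f$ of degree at most $D$ satisfies*

$$E\|f(X)\|^2\ge\tfrac12\|f_\beta\|_{L^2}^2 .$$

*Proof.* It suffices to treat scalar $f$. By Lemma A.1, $Ef(X)^2=E(e^{\mathcal A_\beta}f^2)(Z)$. By the Leibniz rule, $e^{\mathcal A_\beta}f^2$ is the restriction of $e^{\mathcal C}(f_\beta\otimes f_\beta)$ to equal arguments, where

$$\mathcal C=\sum_{a,g\ge1}\binom{a+g}{a}T^{-(a+g)/2}\sum_{i=1}^n\kappa_{i,a+g}\,(\beta'\partial_i)^a\otimes(\beta'\partial_i)^g .$$

The term of order zero in $e^{\mathcal C}$ contributes $\|f_\beta\|_{L^2}^2$.

Consider the term of $\mathcal C^k$ with exponents $(a_1,g_1),\dots,(a_k,g_k)$, whose sums are $a$ and $g$. It vanishes unless $a,g\le D$. Its expectation has modulus at most

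$$\Big(\frac{2B}{\sqrt T}\Big)^{a+g}E\sum_{i_1,\dots,i_k}\Big|\prod_h(\beta'\partial_{i_h})^{a_h}f_\beta\Big|\ \Big|\prod_h(\beta'\partial_{i_h})^{g_h}f_\beta\Big| .$$

All the exponents are positive. As $(i_1,\dots,i_k)$ varies, the first factor therefore runs over distinct entries of $\nabla^af_\beta$ with all column indices contracted against $\beta$. The same holds for the second factor with $g$ in place of $a$. By Cauchy–Schwarz, Lemma A.3 and (A.1), the display is at most $(\omega\Lambda)^{a+g}\|f_\beta\|_{L^2}^2$.

Since $\sum_{a,g\ge1}(\omega\Lambda)^{a+g}\le1/9$, the terms of positive order have total modulus at most $(e^{1/9}-1)\|f_\beta\|_{L^2}^2$. ∎

#### A.1.1 Proof of Theorem 1

*Proof.* We may assume that the right side of (3.1) is positive. For a large enough $C$, this implies (A.3), because

$$(\omega\Lambda)^2=\frac{256\,B^2D^3K_\star}{T},\qquad\big(16\sqrt n\,D\omega^2\Lambda\big)^2=\frac{512^2B^4D^6\,nK_\star}{T^2}.$$

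Condition on the blocks, on $Y\in\Omega$ and on the estimator's randomization. The estimator is then a fixed polynomial map $f$. Lemmas A.1, A.3 and A.4 give

$$E\langle f(X),\beta\rangle=E\langle f_\beta(Z),\beta\rangle\le\Lambda\|f_\beta\|_{L^2}\le\Lambda\sqrt{2E\|f(X)\|^2}.$$

Completing the square,

$$E\|f(X)-\beta\|^2\ge T-2\Lambda^2=T-128D^2K_\star .$$

The unconditional error is therefore at least $T\{1-P(\Omega^c)-128D^2K_\star/T\}$. Together with (A.2), this proves (3.1). ∎

### A.2 Proofs of Section 3.2

#### A.2.1 Proof of Theorem 2

*Proof.* (a) Apply Theorem 1 with $T=q$ and $\eta=(1-\delta)/2$. We have $n/T=O(\log p)$. By (3.2), the term subtracted in (3.1) is

$$O\Big(D^6\log^3p\ \big(p^{-\alpha\eta^2/64}+D^2p^{-\alpha}\big)\Big). \tag{A.9}$$

This tends to zero for $D\le p^c$ and small $c$.

(b) Fix the positions. With $\mu_i=E(u_i\mid Y_i)$, put $z_j=\mu'X_j/\|\mu\|$. If $\mu=0$, use a fixed unit vector in place of $\mu/\|\mu\|$.

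For an inactive coordinate, $z_j\sim N(0,1)$. For an active one, given $(u,Y)$,

$$z_j\sim N(a_j,\,1-1/q),\qquad a_j=\beta_{0j}\frac{\mu'u}{\|\mu\|\sqrt q}.$$

Both $\mu'u/(n\nu)$ and $\|\mu\|^2/(n\nu)$ tend to one in probability, by Chebyshev's inequality. Hence $\beta_{0j}z_j/\sqrt{2L}\to\sqrt\delta$ in probability, uniformly over active $j$.

Choose $h>0$ with $(1+h^2)^2<\delta$. Put $\tau=(1+h^2)\sqrt{2L}$ and

$$\varphi(z)=\Phi\Big(\frac{z-\tau}{h}\Big)-\Phi\Big(\frac{-z-\tau}{h}\Big).$$

As $|\varphi|\le1$, we have $E(\varphi(z_j)-\beta_{0j})^2\to0$ for active $j$. For inactive $j$,

$$E\varphi(z_j)^2\le2\Phi\big(-\tau/\sqrt{1+h^2}\big)\le2e^{-(1+h^2)L}=o(q/p).$$

The estimator $(\varphi(z_j))_j$ thus has risk $o(q)$.

It remains to replace $\varphi$ by a polynomial. It is the Ornstein–Uhlenbeck smoothing, with correlation $\varrho=(1+h^2)^{-1/2}$, of a function bounded by one. Its Hermite component of degree $d$ therefore has $L^2$ norm at most $\varrho^d$.

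Let $g$ be the remainder of the Hermite series after degree $D$. By (A.1), its $L^{1+1/\varrho}$ norm under $N(0,1)$ is $O(\varrho^{D/2})$. The density of $N(a_j,1-1/q)$ is at most twice that of $N(a_j,1)$, and $a_j^2\le\|u\|^2/q$. Hölder's inequality then gives, for every $j$,

$$Eg(z_j)^2\le C_h\,\varrho^D\,Ee^{C_h\|u\|^2/q}=\varrho^Dp^{O(1)} .$$

For $D$ a large enough multiple of $\log p$, the sum over $j$ tends to zero. Each $z_j$ is linear in $X$, so the truncated estimator has degree $D$. ∎

### A.3 Proofs of Section 3.3

#### A.3.1 Proof of Theorem 3(a)

*Proof.* Choose $\delta'>\delta$ with $R(\delta')\ge R(\delta+)-\gamma$. We may assume that $R(\delta')>0$, so that $t^\star(\delta')>0$. Take a continuity point $t$ of $G$ slightly above $t^\star(\delta')$. Then, for some $\eta>0$,

$$\delta t^2\le(1-2\eta)\big(m(t)+s^2\big).$$

Condition on the positions of the coefficients larger than $t$ in magnitude, and on their columns. Subtract their contribution from $Y$ and delete those columns. What remains is model (1.1), with the smaller coefficients placed uniformly at random. The remaining coordinates of $\hat\beta$ form an estimator of degree $D$ in this model.

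In the reduced model,

$$\frac Tq\to\frac{m(t)}{t^2}>0,\qquad \nu\to\frac{m(t)}{m(t)+s^2},\qquad M\ge\lfloor p/q\rfloor .$$

It follows that

$$\limsup\frac{n\nu}{2T\log M}\le\frac{\delta t^2}{m(t)+s^2}\le1-2\eta .$$

Theorem 1 applies, and its error term is again of the order (A.9). For small $c$ and $D\le p^c$, we conclude that

$$\liminf q^{-1}E\|\hat\beta-\beta_0\|^2\ge m(t)\ge R(\delta'). \qquad ∎$$

#### A.3.2 Proof of Theorem 3(b)

We first check that the SSL rule acts as a hard threshold in this scaling.

**Lemma A.5.** *Suppose that $2w(1+\zeta)L\to\tau^2$ with $0<\tau<\infty$, and fix $0<\epsilon<\tau$. For large $p$, we have $|H_w(z)|\le|z|$ for all $z$, and*

$$H_w(z)=0\ \text{ if }|z|\le\tau-\epsilon,\qquad |H_w(z)-z|\le\epsilon\ \text{ if }|z|\ge\tau+\epsilon .$$

*Proof.* Let $p^\star_\theta(t)=\theta\psi_1(t)/\pi(t\mid\theta)$ and $\ell=\log[1/p^\star_\theta(0)]\sim(1+\zeta)L$. The rule minimizes $(z-t)^2/(2w)+\rho(t)$, where

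$$\rho(t)=\log\frac{\pi(0\mid\theta)}{\pi(t\mid\theta)}=|t|+\ell+\log p^\star_\theta(t)\le|t|+\ell .$$

The slope of $\rho$ in $|t|$ is $p^\star_\theta(t)+\lambda_0[1-p^\star_\theta(t)]>0$. This gives the first claim.

Let $d>0$ solve $p^\star_\theta(d)=1/2$. Then $d=O(L/\lambda_0)\to0$, and

$$\rho(t)\ge\lambda_0|t|/2\quad\text{for }|t|\le d,\qquad \rho(t)\ge|t|+\ell-\log2\quad\text{for }|t|>d .$$

Let $|z|\le\tau-\epsilon$. Moving from $0$ to $t\ne0$ reduces the quadratic term by at most $\min\{\tau|t|/w,\ z^2/(2w)\}$. For large $p$, this is less than $\rho(t)$, since $w\lambda_0\to\infty$ and $2w\ell\to\tau^2$. Hence $H_w(z)=0$.

Let $|z|\ge\tau+\epsilon$. The criterion at $t=z$ is at most $|z|+\ell$. For $|t|\le d$, it is at least $(|z|-d)^2/(2w)$, which is larger for large $p$, uniformly in $z$. A minimizer thus has $|t|>d$, and so satisfies $(z-t)^2\le2w(|z-t|+\log2)$. Since $w\to0$, the last claim follows. ∎

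*Proof of Theorem 3(b).* Put $t_0=\infty$ and define $t_{i+1}>0$ by

$$\delta\,t_{i+1}^2=(1+\zeta)\big(m(t_i)+s^2+\zeta\big).$$

For $i\ge1$, the number $t_i$ is strictly increasing in $\zeta$. Excluding countably many $\zeta$, we may assume that no $t_i$ is an atom of $G$.

The sequence $t_i$ is nonincreasing in $i$. Let first $i\to\infty$ and then $\zeta\downarrow0$. By right continuity of $m$, the limit $\bar t$ satisfies $\delta\bar t^2=m(\bar t)+s^2$, and $m(t_i)$ tends to $m(\bar t)\le R(\delta)$. We can therefore fix $\zeta$ and $I$ with $m(t_I)<R(\delta)+\gamma$.

Fix the positions and let $S_0$ be the support. Let $\beta_0^{[t]}$ retain the entries of $\beta_0$ that exceed $t$ in magnitude, and put $\Theta_i=\beta^{(i)}-\beta_0^{[t_i]}$. We prove by induction that

$$\|\Theta_i\|^2=o_P(q)\qquad\text{and}\qquad P(\|\Theta_i\|_0\le2q)\to1. \tag{A.10}$$

This suffices, because $\|\beta_0-\beta_0^{[t_I]}\|^2/q\to m(t_I)$. For $i=0$, we have $\Theta_0=0$.

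We will use the Gaussian bound $P(\|X_S\|_{op}>\sqrt n+\sqrt{|S|}+x)\le e^{-x^2/2}$. There are $e^{O(n)}$ sets of size $2q$. With probability tending to one, therefore,

$$\max_{|S|\le2q}\|X_S\|_{op}\le C_\delta\sqrt n. \tag{A.11}$$

Assume (A.10) for $i$. Put

$$h=\beta_0-\beta_0^{[t_i]},\qquad r=Xh+\varepsilon,\qquad \tau=t_{i+1}.$$

The vector $h$ is deterministic, so $\|r\|^2/(nq)\to m(t_i)+s^2$ in probability. The current residual is $r-X\Theta_i$, and $\|X\Theta_i\|^2=o_P(nq)$ by (A.11). Hence $2(v_i/n)(1+\zeta)L\to\tau^2$ in probability, and the conclusions of Lemma A.5 hold with probability tending to one.

The vector to be thresholded is

$$z=\beta_0+\xi+\chi,\qquad \xi=X'r/n-h,\qquad \chi=(I-X'X/n)\Theta_i .$$

By (A.10) and (A.11),

$$\max_{|S|\le2q}\|\chi_S\|^2=o_P(q). \tag{A.12}$$

Fix $0<\epsilon<\tau/2$ so small that $(1+\zeta)(\tau-2\epsilon)^2>\tau^2$.

*Inactive coordinates.* Given $r$, the variables $\xi_j$ with $j\notin S_0$ are $N(0,\|r\|^2/n^2)$. With probability tending to one, this variance is at most $\tau^2/\{2(1+\zeta)L\}$. The Gaussian tail bound and $pe^{-L}=q$ give

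$$\sum_{j\notin S_0}\xi_j^2\,\mathbb 1\{|\xi_j|>\tau-2\epsilon\}=o_P(q).$$

In particular, this sum has $o_P(q)$ nonzero terms. By (A.12), only $o_P(q)$ coordinates have $|\chi_j|>\epsilon$. The set $A$ of inactive coordinates with a nonzero update thus has size $o_P(q)$. Moreover,

$$\|\beta^{(i+1)}_A\|\le\|\xi_A\|+\|\chi_A\|\le\tau\sqrt{|A|}+o_P(\sqrt q)=o_P(\sqrt q).$$

*Active coordinates.* For $j\in S_0$,

$$E\xi_j^2=\frac{\|h\|^2+\sigma^2+h_j^2}{n}=O(1/L).$$

With (A.12), this gives $\|(z-\beta_0)_{S_0}\|^2=o_P(q)$.

Call $j\in S_0$ exceptional if $|z_j-\beta_{0j}|>\epsilon$ or $\big||\beta_{0j}|-\tau\big|\le2\epsilon$. At every other active coordinate, Lemma A.5 gives $|\Theta_{i+1,j}|\le2\epsilon$. At an exceptional one, $|\Theta_{i+1,j}|\le|z_j-\beta_{0j}|+2|\beta_{0j}|$.

Only $o_P(q)$ coordinates are exceptional for the first reason, and (3.3) makes the squared magnitudes uniformly integrable. Consequently,

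$$q^{-1}\|\Theta_{i+1}\|^2\le4\epsilon^2+8\int_{[\tau-2\epsilon,\,\tau+2\epsilon]}x^2\,dG(x)+o_P(1).$$

Since $\tau$ is not an atom of $G$, letting $\epsilon\downarrow0$ gives $\|\Theta_{i+1}\|^2=o_P(q)$. The support of $\Theta_{i+1}$ lies in $S_0\cup A$. This proves (A.10) for $i+1$. ∎
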